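# PROPORTIONAL CLUSTERING ON NETWORKS: HARDNESS AND APPROXIMATION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the real line, a minimum-cost selection satisfying metric proportional justified representation (mPJR) can be found by one minimum-cost flow. We ask how far this extends to networks. We fix a connected graph, let its edge lengths be part of the input, and place agents and candidates along its edges. For discrete k-median and k-means, exact optimization remains possible on paths and cycles and is NP-hard for every other graph. Three segments with a common endpoint already suffice, although both verification and unconstrained clustering are easy there. For a fixed tree with $L$ leaves, we give a polynomial-time $L/2$-approximation that satisfies mPJR exactly, and we show that this factor is optimal under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. For every graph that is neither a tree nor a cycle, approximation within any constant factor is NP-hard. The lower bounds use unit weights and also hold for the stronger condition mPJR+.

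## 1 INTRODUCTION

What makes the cheapest proportional selection easy to find? Under mPJR, a group with an $\ell/k$ share of the population and $\ell$ common candidates within some radius must find $\ell$ selected centers within that radius of its members (Aziz et al., 2024; Kellerhals & Peters, 2024). Anonymous (2026) minimizes k-median and k-means cost under this condition on the line. The same paper proves that checking mPJR is coNP-complete in $\mathbb R^4$. One might therefore expect optimization to stay easy in spaces where both checking and ordinary clustering are easy, such as three roads meeting at a junction.

A small system of inequalities suggests otherwise. Suppose each road has one center that can be moved toward the junction at unit cost, and let $y_i$ record whether we move it. Groups living on two roads might demand
$$y_1+y_2\ge1,\qquad y_1+y_3\ge1,\qquad y_2+y_3\ge1.$$
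These demands cost $3/2$ fractionally and $2$ integrally, so the integrality available on the line would fail.

This is not yet a lower bound, because the requirements of mPJR cannot be chosen freely. Agents added to create one requirement also form groups with all other agents, and each such group makes its own demand. We show how to control these demands, and use this to answer the following question:

*On which networks can clustering cost be minimized under mPJR, and how closely can it be approximated on the others?*

### 1.1 Our Results

Throughout, the graph underlying the network is fixed and connected. Its edge lengths belong to the input.

**Hardness at a single junction.** On a *tripod*, the star with three edges, k-median and k-means under mPJR are NP-hard to approximate within some constant greater than one. Verification is polynomial on every fixed tree (Lemma 3.1), as is unconstrained clustering (Tamir, 1996), so the hardness comes from combining the two. With no complexity assumption, we also show that the polytope of proportional selections and their loss variables has no polynomial-size linear formulation on the tripod.

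**The threshold is half the number of leaves.** On a fixed tree with $L$ leaves, we find an mPJR selection within a factor $L/2$ of the proportional optimum. Under the Unique Games Conjecture (UGC), every smaller constant factor is NP-hard for $L\ge3$. The polynomial solvability of the line is the case $L=2$.

**A cycle with one more edge admits no constant factor.** Optimization on a cycle is exact. If the graph contains a cycle and any further edge, even the factor $2^{\log^{1-\varepsilon}(n+m)}$ is NP-hard, where $n$ and $m$ count agents and candidates.

Table 1: Approximating k-median and k-means subject to exact mPJR.

| Fixed connected graph | Polynomial-time factor | NP-hard factor |
|---|---|---|
| Path | $1$ (Anonymous, 2026) | – |
| Cycle | $1$ | – |
| Tree with $L\ge3$ leaves | $L/2$ | Some constant above $1$; $L/2-\varepsilon$ under UGC |
| Any other graph | – | $2^{\log^{1-\varepsilon}(n+m)}$ |

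A recent preprint presents a proof of UGC (OpenAI, 2026). Given that result, the threshold $L/2$ needs only $\mathrm P\neq\mathrm{NP}$. We keep the assumption visible in our statements.

### 1.2 Related Work

The closest work is Anonymous (2026). Its line algorithm combines interval requirements with the distance-threshold form of clustering loss (Cornuéjols et al., 1980) and total unimodularity, in the manner of Peters (2018). Our algorithm uses the same loss formulation and adapts that paper's argument for filling in a group. Our reduction borrows its use of surplus centers and remote agents to remove unwanted violations.

He et al. (2026) introduce mPJR+ and prove that verifying mPJR is coNP-complete in general metrics. Both that lower bound and the four-dimensional one rest on the difficulty of finding a violation, which is easy on a fixed tree. Chen et al. (2019) optimize under a different fairness condition, and Jerrett & Anshelevich (2025) consider the sum of distances to all representatives.

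The factor $L/2$ is familiar from vertex cover in $L$-partite $L$-uniform hypergraphs. Lovász (1975) obtained it by rounding with thresholds that sum to one; see also Aharoni et al. (1996). Guruswami et al. (2015) proved it optimal under UGC (Khot, 2002). We extend these thresholds to the internal edges of a tree and combine them with systematic sampling (Madow, 1949). The cycle case is an instance of the circular-ones structure studied by Bartholdi et al. (1980). Our main new step is a population whose mPJR requirements enforce a prescribed list of clauses and nothing more.

## 2 PRELIMINARIES

Let $G$ be a connected simple graph with at least one edge. A *network of shape $G$* replaces each edge by a segment of positive rational length, and $d$ denotes shortest-path distance. An instance places a multiset $N$ of $n$ agents and a set $M$ of $m$ candidates on the network. A *selection* is a set $X\subseteq M$ of a given size $k$. Agents have positive weights $w_i$, and the *quota* is $q=w(N)/k$. All data are rational.

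A group $S\subseteq N$ *reaches*, at radius $r$, the set $A_r(S)$ of candidates within distance $r$ of some member.

**Definition 2.1 (mPJR).** A selection $X$ satisfies mPJR if $|X\cap A_r(S)|\ge\ell$ whenever $\ell$ is a positive integer, $w(S)\ge\ell q$, and at least $\ell$ candidates are within distance $r$ of all members of $S$.

**Definition 2.2 (mPJR+).** A selection $X$ satisfies mPJR+ if $|X\cap A_r(S)|\ge\lfloor w(S)/q\rfloor$ whenever some candidate outside $X$ is within distance $r$ of all members of $S$.

The second condition implies the first, and both can always be met (He et al., 2026; Anonymous, 2026, Lemma C.1).

Our algorithms minimize
$$F(X)=\sum_i w_i\phi_i(d(i,X))+\sum_{c\in X}a_c,$$
where each $\phi_i$ is nonnegative and nondecreasing and each $a_c\ge0$. This includes the number of replacements in a given selection. Our lower bounds concern $C_p(X)=\sum_i d(i,X)^p$ for $p=1$ (k-median) and $p=2$ (k-means). Approximation factors compare with the best mPJR selection.

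Let $r_{i1}<r_{i2}<\cdots$ be the distinct distances from agent $i$ to the candidates. For all but the last, put $H_{it}=A_{r_{it}}(\{i\})$ and $\Delta_{it}=w_i(\phi_i(r_{i,t+1})-\phi_i(r_{it}))\ge0$. Write $[z]_+=\max\{z,0\}$. Telescoping gives
$$F(X)=\sum_i w_i\phi_i(r_{i1})+\sum_{c\in X}a_c+\sum_{i,t}\Delta_{it}\,[1-|X\cap H_{it}|]_+.\tag{2.1}$$
We call $[1-|X\cap H_{it}|]_+$ a *shortage*.

## 3 PROPORTIONAL CLUSTERING ON TREES AND CYCLES

We begin with the upper bounds, since they identify the factor that the lower bound must reach.

### 3.1 A polynomial list of requirements

**Lemma 3.1.** *If $G$ is a fixed tree or cycle, one can compute in polynomial time a list of inequalities $|X\cap J|\ge\ell$ equivalent to mPJR. Each $J$ is the set of candidates in a connected closed region. In particular, mPJR can be verified in polynomial time.*

The reason is that a violating group can be filled in between its extreme members on each edge (Appendix A.1).

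We now relax the problem. Give each candidate a value $x_c\in[0,1]$, and write $x(J)=\sum_{c\in J}x_c$. Impose $x(M)=k$ and the inequalities $x(J)\ge\ell$ from the lemma. Minimize (2.1) with $x$ in place of the indicator of $X$. With one extra variable per shortage, this is a linear program.

### 3.2 Rounding without losing a representative

**Theorem 3.2.** *If $G$ is a fixed tree with $L$ leaves, a deterministic polynomial-time algorithm finds an mPJR selection whose cost $F$ is at most $L/2$ times the optimum. If $G$ is a cycle, an optimal mPJR selection can be found in polynomial time.*

We round the cumulative values along each edge at a random threshold. A connected region loses less than that threshold at each edge where it ends. If these thresholds sum to at most one, every integer requirement survives. With $L$ leaves, we can arrange this while spreading each threshold over an interval of length $2/L$. The expected cost then grows by a factor of at most $L/2$. Appendices A.2 and A.3 give the proof.

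## 4 OPTIMIZATION IS HARD ON EVERY OTHER GRAPH

Is the loss of $L/2$ necessary, and can the two algorithms be combined on a network with both a cycle and a junction? The next theorem answers both questions.

**Theorem 4.1.** *Fix $p\in\{1,2\}$, $\varepsilon\in(0,1)$, and a connected graph $G$ that is neither a path nor a cycle. On networks of shape $G$, it is NP-hard to approximate the minimum of $C_p$ over mPJR selections within the following factors:*

*(a) some absolute constant greater than $1$, if $G$ is a tree;*

*(b) $L/2-1+1/(2L)-\varepsilon$, if $G$ is a tree with $L\ge4$ leaves;*

*(c) $L/2-\varepsilon$, if $G$ is a tree with $L\ge3$ leaves and UGC holds;*

*(d) $2^{\log^{1-\varepsilon}(n+m)}$, if $G$ is not a tree.*

*These statements hold with unit weights and polynomially bounded integer lengths and positions, on instances whose mPJR and mPJR+ optima are equal.*

A tripod instance can be shrunk into a neighborhood of any vertex of degree at least three. Thus, with rational positions, exact optimization is NP-hard on every network with such a vertex even when its edge lengths are also fixed.

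### 4.1 From clauses to proportionality requirements

All four bounds come from one construction. A *separated formula* $\Phi$ has variables in disjoint classes $V_1,\dots,V_L$, where $L\ge3$, and two kinds of clauses:

- a nonempty set of *positive* clauses $v_1\vee\dots\vee v_L$ with $v_i\in V_i$, no two of which share both $v_1$ and $v_2$;
- a possibly empty set of *negative* clauses $\neg v_1\vee\neg v_2$ with $v_1\in V_1$ and $v_2\in V_2$.

Each variable has a positive integer weight $\omega(v)$, written in unary, and $\Omega$ is their sum. The weight of an assignment is the total weight of its true variables.

**Proposition 4.2.** *Suppose that either $G$ is a tree with $L$ leaves and $\Phi$ has no negative clause, or $G$ is neither a tree nor a cycle, $L=3$, and $\Phi$ has a negative clause. In polynomial time one can construct a unit-weight instance of shape $G$, with polynomially bounded integer lengths and positions, and a number $\sigma>0$. Assignments correspond bijectively to certain* canonical *selections, and for $p\in\{1,2\}$:*

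*(i) a canonical selection has cost $C_p$ equal to $\sigma^p$ times the weight of its assignment, and every other selection costs more than $\sigma^p\Omega$;*

*(ii) if an assignment violates $\Phi$, its selection violates mPJR;*

*(iii) if an assignment satisfies $\Phi$, its selection satisfies mPJR+.*

Appendix B gives the proof; we describe the idea here. The objective holds one center at or next to each integer position of a window on each arm. At a variable's position, this center may sit just before or just after the integer. We choose populations that grow linearly along the arms, so that each critical group deserves exactly one more center than those strictly inside its reach.

Such a group is satisfied unless its reach ends at a variable on *every* arm and all these centers sit just outside. We space the variables so that, whenever the reach ends at a variable on every arm, those variables form a clause. On a cycle, a second population approaches the same variables from the opposite side and enforces the negative clauses.

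Appendix C derives Theorem 4.1 by expressing vertex cover, partite hypergraph vertex cover, and label cut as separated formulas.

### 4.2 No small linear formulation

The line algorithm solves an integral linear program in selection and shortage variables. Could a different program in these variables, with auxiliary variables added, work on the tripod? Let $\Pi$ be the convex hull of the vectors $(x,z)$, where $x$ is the indicator of an mPJR selection and $z$ lists its shortages.

**Corollary 4.3.** *There is a constant $c>0$ and an infinite family of unit-weight tripod instances for which every polyhedron projecting onto $\Pi$ needs at least $2^{(n+m)^c}$ inequalities.*

The proof is in Appendix C.1.

## 5 CONCLUSION

Among connected networks, exact k-median and k-means optimization under mPJR extends from paths to cycles and no further, unless $\mathrm P=\mathrm{NP}$. On a fixed tree, each additional leaf adds one half to the best approximation factor, assuming also UGC. A junction on a cycle rules out every constant factor.

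Our lower bounds use nearest-center loss to hold centers in place, so they do not settle minimum-replacement repair on trees, for which we have only the upper bound $L/2$. Our algorithms guarantee mPJR rather than mPJR+, and the exponent of their running time depends on the graph.

## A DETAILS OF THE ALGORITHM

### A.1 Proof of Lemma 3.1

Assign each agent and candidate to one edge containing it. Order the agents on each edge, breaking ties arbitrarily.

Suppose $G$ is a tree and $S$ violates mPJR at radius $r$. Let $a,b$ be its first and last members on an edge, and let agent $i$ lie between them. For every point $c$ we have $d(i,c)\le\max\{d(a,c),d(b,c)\}$, so adding $i$ preserves all common candidates.

Adding $i$ also reaches nothing new. Since $a$ and $b$ have a common candidate, $d(a,b)\le2r$, and their balls cover the segment between them. The path from $i$ to any other point passes through $a$ or $b$.

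It therefore suffices to consider groups that are consecutive on every edge. There are at most $(n^2+1)^{|E(G)|}$ of them. Only the $nm$ agent–candidate distances are needed as radii, and there are $k$ levels. The balls about the members share a candidate, so their union is connected.

On a cycle, the balls of a violating group miss some point, since otherwise it would reach all $k$ centers. Cut the cycle there and fill in the group on the resulting path. The added balls lie in the old union, so they avoid the cut and agree with the balls on the cycle. Hence cyclically consecutive groups suffice. □

### A.2 Thresholds on a tree

For an oriented edge $f$, let $\bar f$ be its reverse. A leaf is *beyond* $f$ if it lies on the side of the head of $f$.

**Lemma A.1.** *A tree with $L$ leaves has random thresholds $\theta_f\in[0,1]$ such that:*

1. *each $\theta_f$ is uniform on an interval of length $2/L$, and $\theta_{\bar f}=1-\theta_f$;*
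2. *if some oriented edges have pairwise disjoint sets of leaves beyond them, their thresholds sum to at most $1$;*
3. *all thresholds are piecewise linear functions, with nonzero slopes, of one uniform seed, and these functions depend only on the tree.*

*Proof.* Orient the tree away from one leaf. Give the first edge a seed uniform on $[-1,1]$. Suppose an edge with value $\xi$ enters a vertex with $j\ge1$ outgoing edges. If $j$ is odd, give one of them the value $\xi$. If $j$ is even, give two of them the values
$$2\xi-\operatorname{sgn}\xi\qquad\text{and}\qquad\operatorname{sgn}\xi-\xi.$$
Give the remaining edges the values $\xi$ and $-\xi$ in pairs. Each resulting value $\xi_f$ is uniform on $[-1,1]$, and the outgoing values sum to the incoming one.

Let $L_f\in\{1,\dots,L-1\}$ count the leaves beyond $f$. Set $\theta_f=(L_f+\xi_f)/L$ and $\theta_{\bar f}=1-\theta_f$. This gives properties 1 and 3.

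Give each leaf the threshold of the edge pointing into it. By additivity, $\theta_f$ is the sum over the leaves beyond $f$ for every edge in our orientation. The first edge and its reverse show that the sum over all leaves is $1$. The same description therefore holds for reversed edges, and property 2 follows. □

### A.3 Proof of Theorem 3.2

**Rounding an ordered list.** Suppose the values $x_c$ on a list have an integer sum. Starting at zero, lay half-open intervals of lengths $x_c$ end to end. For $\theta\in[0,1)$, select the candidates whose intervals meet $\theta+\mathbb Z$.

This preserves the sum and all values in $\{0,1\}$. Candidate $c$ is selected for a set of thresholds of measure $x_c$. A consecutive set $J$ receives at least $\lfloor x(J)\rfloor$ centers, and it receives none for a set of thresholds of measure $[1-x(J)]_+$.

A prefix $J$ receives $\lceil x(J)-\theta\rceil$ centers, and a suffix $J$ receives $\lfloor x(J)+\theta\rfloor$. Unless $\theta$ is the fractional part of a prefix sum, a prefix thus loses less than $\theta$ and a suffix loses less than $1-\theta$.

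**Cycles.** Round an optimal solution of the linear program in cyclic order, with $\theta$ uniform. Since the sum $k$ is an integer, the statements about consecutive sets also hold for cyclically consecutive sets. All requirements and all sets $H_{it}$ have this form. Every outcome therefore satisfies mPJR, and the expected cost equals the linear optimum.

**Trees.** For each edge, guess how many of its candidates an optimal selection uses and, if there are any, the first and last of them. There are at most $(m+1)^{3|E(G)|}$ guesses. In the linear program, fix each edge sum, set the guessed candidates to $1$, and set the candidates outside them on that edge to $0$. For the correct guess, the linear optimum is at most the optimal cost.

For each feasible guess, solve the program and round each edge using Lemma A.1. The result has exactly $k$ centers.

*The result satisfies mPJR almost surely.* Consider a requirement $x(J)\ge\ell$. If its region contains no vertex, $J$ is consecutive on one edge and receives at least $\lfloor x(J)\rfloor\ge\ell$ centers.

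Otherwise, each edge with both endpoints in the region lies entirely inside it and loses nothing. Orient the edges with exactly one endpoint in the region away from it. On each such edge $f$, the set $J$ is an initial segment and loses less than $\theta_f$. These edges have disjoint sets of leaves beyond them. Thus $J$ receives more than $x(J)-1\ge\ell-1$ centers, hence at least $\ell$.

*The expected cost is at most $L/2$ times the linear optimum.* Every threshold has density at most $L/2$. Candidate $c$ is therefore selected with probability at most $(L/2)x_c$. If the ball defining $H_{it}$ contains no vertex, its expected shortage is likewise at most $(L/2)[1-x(H_{it})]_+$.

If the ball contains a vertex, its candidates on each edge form a prefix or a suffix. Either $x(H_{it})=0$, or $H_{it}$ contains a guessed first or last candidate. In both cases rounding leaves the shortage unchanged. All terms of (2.1) are nonnegative, so the bound follows.

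**Removing randomness.** On both trees and cycles, $O(m)$ seed values separate the intervals on which the output is constant. These are the breakpoints of the threshold functions and the seeds at which a threshold equals the fractional part of a prefix sum. Try the midpoint of every interval, for every guess, and return the cheapest selection. □

## B PROOF OF PROPOSITION 4.2

We first construct the instance and then check its three properties in order.

### B.1 The construction

Let $\nu=\max_i|V_i|$ and set
$$T=5\nu,\qquad U=8\nu T^2,\qquad D=(L+5)U,\qquad Z=LD,\qquad\delta=\frac1{4(\Omega+1)}.$$
The $j$th variable $v$ of $V_i$ receives the *offset*
$$u(v)=\begin{cases}8T^2j,&i=1,\\8Tj,&i=2,\\8j,&i\ge3.\end{cases}$$
All offsets lie in $(0,U]$. Those in $V_1$ exceed those in $V_2$, which exceed the rest. Two large scales $R_+$ and $R_-=100R_+$ are fixed below.

**The network.** A *gadget* has a root, $h$ arms, a scale $R$, and a set of clauses. The *height* of a point is its distance from the root, and $(i,t)$ denotes the point of height $t$ on arm $i$. The *positive gadget* has $h=L$, scale $R_+$, and the positive clauses.

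If $G$ is a tree, this is the only gadget. Its arms are the pendant edges, each of length $2000R_+$. The remaining subtree is the root, and each of its edges has length $\delta/(4|E(G)|)$. Points $(i,t)$ and $(j,t')$ on different arms are then at distance between $t+t'$ and $t+t'+\delta/4$.

Otherwise, $G$ has a cycle with a vertex $o$ incident to an edge outside that cycle. Give the cycle equal edge lengths summing to $4R_++4R_-$, and give every other edge length $10^4R_+$. The positive gadget has root $o$. Arms 1 and 2 are the halves of the cycle, and arm 3 is the first $2000R_+$ units of the extra edge. Shortest paths between points of these arms stay in their union.

In this case there is also a *negative gadget*, with $h=2$, scale $R_-$, and the negative clauses. Its root is the point opposite $o$, and its arms are the same two halves traversed backward.

**Windows.** A *slot* is a set of one or two candidates. On each arm $i$ of the positive gadget, create a slot for every integer offset $s\in[-2U,2U]$. If $s=u(v)$ for some $v\in V_i$, the slot consists of the *true* candidate $(i,2R_++s-\delta)$ and the *false* candidate $(i,2R_++s+\delta)$. Otherwise it is the single candidate $(i,2R_++s)$.

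In the negative gadget, the same slot on arm 1 or 2 is centered at height $2R_--s$. There we give it offset $-s$, and its false candidate is the lower one. In either gadget, *a clause is satisfied exactly when one of its variables uses its lower candidate.*

**Populations of a gadget.** Let a clause $e$ have offsets $u_1(e),\dots,u_h(e)$ in its gadget. Define
$$\rho(e)=\frac{u_1(e)+u_2(e)}4,\qquad a_i(e)=u_i(e)-\rho(e),\tag{B.1}$$
and let $O_i$ be the set of values $a_i(e)$ over the gadget's clauses. These are even integers in $[-U,U]$, and $a_1(e)+a_2(e)=2\rho(e)$.

Put $\lambda_1=\lambda_2=1+h/2$ and $\lambda_i=1$ for $i\ge3$. For $a\in O_i$, define
$$f_i(a)=Z+\lambda_ia+2U+|O_i|+\mathbf 1[i=1].$$
This function is increasing and integer-valued, and $|f_i(a)-Z|\le D<Z$. On each arm $i$, create:

- a *base site* at $(i,R/4)$ with $Zq$ agents;
- a *stock* of $2Z$ single slots at $(i,R/4+j)$, for $0\le j<2Z$;
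- for each $a\in O_i$, a *main site* at $(i,R+a)$ with one single slot. Its population is chosen so that the main sites on this arm up to and including it hold $f_i(a)q$ agents.

The integer $q$ is fixed below. Agents at base and main sites are *heavy*.

For each clause $e$, let $\mu(e)$ be the point of height $|a_1(e)-a_2(e)|/2$, on arm 1 in the positive gadget and on arm 2 in the negative gadget. Place $k$ *hub candidates* on that arm, at heights $j\delta/(4k)$ above $\mu(e)$ for $0\le j<k$. They belong to no slot.

**Completing the population.** Let $K$ be the number of slots so far and $Hq$ the number of heavy agents. Neither $K$ nor $H$ depends on the scales, on $q$, or on $k$. Set
$$Y=H+K+2,\qquad R_+=100Y,\qquad k=K+Y+2.$$
In each gadget we then have $2U+1\le2Z\le R/100$.

On arm $L$ of the positive gadget, add a *reserve* of $Y$ single slots at heights $3R_++j$, for $0\le j<Y$. Everything placed so far is the *core*; it lies within $202R_+$ of the positive root. Add two *remote* single slots $z_1,z_2$ on the same arm, at heights $1000R_+$ and $2000R_+$. There are now exactly $k$ slots.

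Place one *light* agent at each single slot of the core, and $\omega(v)$ light agents at the false candidate of each variable $v$. Let $n_0$ be their total number and put $q=n_0+1$. Finally, place $(K+2)q$ agents at $z_1$ and $(K+2)q-n_0$ agents at $z_2$. The population is $(H+2K+4)q=kq$, so $q$ is the quota.

All counts and lengths are polynomially bounded, and all positions have a polynomially bounded common denominator. Scaling by it makes them integers. We analyze the unscaled instance, with $\sigma=2\delta$.

### B.2 Costs

A selection is *canonical* if it contains exactly one candidate from each slot. Its choices in the variable slots specify an assignment.

In a canonical selection, only the light agents of true variables have positive cost, and each is at distance $2\delta$ from its nearest center. Any other selection misses a slot, because there are $k$ slots. An agent in that slot is at distance at least $1/2$ from all candidates outside it. The cost is then at least
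$$2^{-p}=\sigma^p(\Omega+1)^p>\sigma^p\Omega.$$
This proves (i).

### B.3 Combining sites from different clauses

Fix a gadget and put $\beta=2hZ+2hU+\sum_i|O_i|$. Up to height $2R+2U+1$, its arms contain only its own stock and main slots and the window slots. Hence, for window offsets $s_1,\dots,s_h$,
$$\text{the number of slots strictly below these offsets on their arms is }\ \beta+\sum_is_i.\tag{B.2}$$

**Lemma B.1.** *Choose any $a_i\in O_i$, and put $\rho=(a_1+a_2)/2$ and $s_i=a_i+\rho$. Each $s_i$ is an integer in $[-2U,2U]$, and*
$$hZ+\sum_if_i(a_i)=\beta+\sum_is_i+1.\tag{B.3}$$
*If each $s_i$ is the offset of a variable slot on arm $i$, these variables form a clause of the gadget.*

*Proof.* The $a_i$ are even and lie in $[-U,U]$, which gives the first claim. Equation (B.3) follows from $\sum_i\lambda_ia_i=\sum_ia_i+h\rho=\sum_is_i$.

Suppose all $s_i$ are variable offsets. Fix $i$, choose a clause $e_i$ with $a_i=a_i(e_i)$, and write $\eta_j=s_j-u_j(e_i)$. Since $s_1+s_2=4\rho$, (B.1) gives
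$$4s_i-s_1-s_2=4a_i=4u_i(e_i)-u_1(e_i)-u_2(e_i).$$
Therefore $4\eta_i=\eta_1+\eta_2$.

By the choice of offsets, $\eta_1$ is a multiple of $8T^2$ and $\eta_2$ is a multiple of $8T$. Also $|\eta_2|<8T\nu$, and $|\eta_j|<8\nu$ for $j\ge3$. Whether $i=1$, $i=2$, or $i\ge3$, the equation implies
$$|\eta_1|\le3|\eta_2|+32\nu<24T\nu+32\nu\le8T^2.$$
Thus $\eta_1=0$. If $i\le2$, the equation now gives $\eta_2=0$. If $i\ge3$, it gives $|\eta_2|=4|\eta_i|<32\nu<8T$, so $\eta_2=\eta_i=0$.

Every $e_i$ therefore has its first two variables at $s_1,s_2$ and its $i$th variable at $s_i$. The first two variables determine a clause, so all $e_i$ coincide. □

### B.4 An unsatisfied clause gives a violation

Suppose the assignment of a canonical selection $X$ violates clause $e$. In the gadget of $e$, let $S$ consist of the heavy agents at all base sites and at the main sites $(i,R+a)$ with $a\le a_i(e)$. Lemma B.1, with $s_i=u_i(e)$, gives $|S|=\ell q$ for
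$$\ell=\beta+\sum_iu_i(e)+1.$$
Since $|S|\le kq$, we have $\ell\le k$.

Take $r=R+\rho(e)+\delta/2$. Members on arms 1 and 2 are within $R+\rho(e)+\delta/4$ of $\mu(e)$, by its definition. So are the other members, because $a_i(e)\le a_2(e)$ for $i\ge3$. All $k$ hub candidates of $e$ are therefore common to $S$ at radius $r$.

Members on arm $i$ reach along it only up to height $2R+u_i(e)+\delta/2$, which is before its end. Through the root, they reach other arms only up to height $r<1.1R$. On each arm, the variable of $e$ uses its upper candidate, at height $2R+u_i(e)+\delta$. By (B.2), $S$ reaches at most $\ell-1$ selected centers. This proves (ii).

### B.5 A satisfying assignment gives no violation

Let $X$ be canonical with a satisfying assignment. Suppose $c\notin X$ is within distance $r$ of all members of a nonempty group $S$. We show that $S$ reaches at least $\lfloor|S|/q\rfloor$ centers. Note that $c$ is a hub candidate or lies in a variable slot.

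**Remote agents.** If $S$ has a member at $z_j$, then $r>(1000j-3)R_+$, and this member reaches the whole reserve. That suffices if all of $S$ is at $z_j$, since then $|S|\le Yq$.

If $S$ has a member at $z_2$ and a member elsewhere, the latter reaches $z_1$ and the whole core. Thus all $k$ centers are reached.

If $S$ has members at $z_1$ and in the core but none at $z_2$, the core member reaches the whole core. Thus $S$ reaches at least $k-1$ centers. This suffices because $z_2$ holds at least $q$ agents.

**Reducing to heavy sites.** Now let $S$ lie in the core. Whenever $S$ contains a heavy agent, add all heavy agents at its site; this changes no distance. Then delete the light agents. There are fewer than $q$ of them, and the heavy population of $S$ is a multiple of $q$. These steps do not decrease $\lfloor|S|/q\rfloor$ and do not enlarge the reach. We may therefore assume that $S$ is a nonempty union of heavy sites.

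**Two gadgets.** Heavy sites of different gadgets are at least $99R_+$ apart. If $S$ meets both gadgets, then $r\ge49R_+$, and its members in the positive gadget reach the whole reserve. This suffices because $Y\ge H$.

**One gadget.** Measure heights in the gadget containing $S$. Candidate $c$ has height at most $0.01R$ or at least $1.9R$. Hence $r\ge0.24R$ if $S$ contains a base site, and $r\ge0.89R$ if it contains a main site. There are four cases.

*Case 1: only base sites.* Each holds $Z$ quotas and reaches the $2Z$ centers of its own stock, which lie within $0.01R$.

*Case 2: only main sites.* The main sites on an arm hold at most $Z+D\le2Z$ quotas. Any one of them reaches that arm's stock, which lies within $0.76R$.

*Case 3: both kinds, but no main site on some arm.* Since $r\ge0.89R$, a base site reaches all $h$ stocks, which lie within $0.52R$. This suffices because
$$|S|/q\le hZ+(h-1)(Z+D)\le2hZ.$$

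*Case 4: a main site on every arm.* Let $(i,R+a_i)$ be the highest site of $S$ on arm $i$, and define $\rho$ and $s_i$ as in Lemma B.1. By (B.3),
$$|S|/q\le\beta+\sum_is_i+1.$$
The highest sites on arms 1 and 2 are at distance at least $2R+2\rho$. This also holds on the cycle, because $2R+2\rho\le2R_-+2R_+$, which is half its length. Both sites are within $r$ of $c$, so $r\ge R+\rho$.

The highest site on arm $i$ therefore reaches all heights from $R/4$ to $2R+s_i$ on that arm. By (B.2), this gives $\beta+\sum_is_i$ centers strictly below the offsets $s_i$.

One more center is needed. If the slot at some $s_i$ is single, its center has height exactly $2R+s_i$ and is reached. Otherwise, Lemma B.1 shows that these slots form a clause. The assignment satisfies it, so one of them uses its lower candidate, which is reached. This proves (iii). □

## C PROOFS OF THEOREM 4.1 AND COROLLARY 4.3

For a satisfiable formula, Proposition 4.2 shows that both proportional optima equal $\sigma^p$ times the minimum weight of a satisfying assignment. Each formula below comes with an evident satisfying assignment.

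Given an mPJR selection $X$, read off its assignment if it is canonical, and use the evident assignment otherwise. By (i) and (ii), the result satisfies $\Phi$ and has weight at most $C_p(X)/\sigma^p$. An $\alpha$-approximation for clustering thus gives an $\alpha$-approximation for the formula. It remains to construct hard separated formulas.

### C.1 Graphs: part (a) and Corollary 4.3

Given a graph $\Gamma$, put its vertices in $V_1$. For each edge $e=vv'$, create $x_e\in V_2$ and $y_e\in V_3$, with clauses
$$v\vee x_e,\qquad x_e\vee y_e,\qquad v'\vee y_e.$$
Complete each clause with a fresh variable in every missing class. All weights are $1$. The formula is separated, and setting everything true satisfies it.

A vertex cover extends to a satisfying assignment by making exactly one of $x_e,y_e$ true for each edge. Conversely, take any satisfying assignment. Exchange each true fresh variable for an original variable of its clause. Then, whenever $x_e$ and $y_e$ are both true, exchange $x_e$ for $v$. The weight does not increase, and the true vertices now form a cover.

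The optimum is therefore $\tau+|E(\Gamma)|$, where $\tau$ is the minimum cover size. In cubic graphs $|E(\Gamma)|\le3\tau$, so a $(1+\varepsilon)$-approximation gives a cover of size at most $(1+4\varepsilon)\tau$. Vertex cover in cubic graphs is NP-hard to approximate within some constant above $1$ (Alimonti & Kann, 2000). This proves (a).

For Corollary 4.3, apply the construction to an arbitrary $\Gamma$ on the tripod. Each slot equals a set $H_{it}$ of an agent located in it. Setting these shortages to zero gives a face of $\Pi$ whose vertices correspond to satisfying assignments. Pass to the face on which all fresh variables are false, and then to the face on which all inequalities $x_e+y_e\ge1$ are tight.

This last face projects onto the vertex cover polytope of $\Gamma$, which is affinely equivalent to its stable set polytope. Fiorini et al. (2015) give graphs on $s$ vertices for which any polyhedron projecting onto the stable set polytope needs $2^{\Omega(\sqrt s)}$ inequalities. Taking faces and projections does not increase the number needed, and $n+m$ is polynomial in $s$. □

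### C.2 Partite hypergraphs: parts (b) and (c)

We use the following theorem of Guruswami et al. (2015). For every $\varepsilon>0$, minimum-weight vertex cover in $L$-uniform $L$-partite hypergraphs, with the partition given, is NP-hard to approximate within $L/2-1+1/(2L)-\varepsilon$ when $L\ge4$. Under UGC, it is NP-hard within $L/2-\varepsilon$ when $L\ge3$.

Hyperedges are positive clauses. We must make the weights small and the clauses separated, losing an arbitrarily small factor. Fix a small rational $\gamma>0$.

**Small weights.** Let there be $s$ vertices. We may assume that the optimum $\tau$ is positive. Guess the largest weight $w^*$ in an optimal cover and put $\kappa=\gamma w^*/s$. Replace each weight $w$ by $\lfloor w/\kappa\rfloor+1$, capped at $1+\lceil Ls(1+s/\gamma)\rceil$.

The old optimal cover now weighs at most $(1+\gamma)\tau/\kappa$, and also at most $s(1+s/\gamma)$. For $\alpha\le L$, an $\alpha$-approximate cover thus contains no capped vertex. Its original weight is at most $\alpha(1+\gamma)\tau$.

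**Separating the clauses.** Choose a polynomially bounded prime $g$ that is at least $\gamma^{-2}$ and at least the number of hyperedges. Give the hyperedges distinct names $b_e\in\mathbb F_g$.

Replace each vertex $v$ of the first two classes by $g^2$ copies $(v,x)$, for $x\in\mathbb F_g^2$, each with the weight of $v$. Multiply all other weights by $g^2$. For a hyperedge $e=(v_1,\dots,v_L)$, create the clause
$$(v_1,x)\vee(v_2,y)\vee v_3\vee\dots\vee v_L\qquad\text{whenever }x_1y_1+x_2+y_2=b_e.\tag{C.1}$$
The first two variables determine $b_e$, so the formula is separated. A cover of weight $t$ gives a satisfying assignment of weight $g^2t$.

Conversely, take a satisfying assignment of weight $t'$. Choose a vertex of the first two classes if at most $\gamma g^2$ of its copies are false, and choose any other vertex if it is true. The chosen set weighs at most $t'/((1-\gamma)g^2)$.

Suppose it misses $e$. Then the sets $A,B\subseteq\mathbb F_g^2$ of false copies of $v_1,v_2$ each have more than $\gamma g^2$ elements, and no pair in $A\times B$ solves the equation in (C.1).

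A standard point–line incidence estimate rules this out (cf. Vinh, 2011). Each $x\in A$ defines a different line of solutions $y$, and two lines share at most one point. The number of these lines through a uniformly random $y$ has mean $|A|/g$ and variance at most $|A|/g$. This number is zero on $B$, so Chebyshev's inequality gives $|B|/g^2\le g/|A|$. Thus $|A||B|\le g^3\le\gamma^2g^4$, a contradiction.

Together, the two steps lose a factor $(1+\gamma)/(1-\gamma)$. Taking $\gamma$ small proves (b) and (c). □

### C.3 Label cut: part (d)

In *label cut*, each edge of a graph $\Gamma$ has a label from a set $\Lambda$. We seek the fewest labels whose removal disconnects $s$ from $t$. For every fixed $\varepsilon>0$, approximation within $2^{\log^{1-\varepsilon}I}$ is NP-hard, where $I$ is the input length (Zhang et al., 2011).

Replace undirected edges by opposite arcs, delete loops, and subdivide parallel arcs, keeping their labels. We may assume that the optimum $\tau$ is at least $1$. Create variables $x_v\in V_1$ and $y_v\in V_2$ for each vertex, and $z_\lambda\in V_3$ for each label. The clauses are
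$$x_v\vee y_{v'}\vee z_\lambda\quad\text{for each arc }(v,v')\text{ with label }\lambda,\qquad\neg x_v\vee\neg y_v\quad\text{for each }v.$$
This formula is separated. Put $B=|V(\Gamma)|$. Give each $z_\lambda$ weight $B$, give $x_s$ and $y_t$ weight $B|\Lambda|$, and give every other variable weight $1$.

Given a label cut, make its labels true. Let $y_v$ record whether $v$ is still reachable from $s$, and put $x_v=\neg y_v$. This satisfies the formula with $x_s$ and $y_t$ false. The cut $\Lambda$ supplies the evident assignment, and an optimal cut gives weight at most $B\tau+B\le2B\tau$.

Conversely, take a satisfying assignment of weight $t'$. If $x_s$ or $y_t$ is true, the cut $\Lambda$ has size at most $t'/B$. Otherwise the true labels, of which there are at most $t'/B$, form a cut. Indeed, along a surviving arc $(v,v')$, a false $x_v$ forces $y_{v'}$ to be true and hence $x_{v'}$ to be false. A surviving path from $s$ to $t$ would therefore make $y_t$ true.

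An $\alpha$-approximation for clustering thus gives a $2\alpha$-approximation for label cut. Since $n+m$ is polynomial in $I$, we have $2\cdot2^{\log^{1-\varepsilon}(n+m)}\le2^{\log^{1-\varepsilon/2}I}$ for large $I$. This proves (d) and completes the proof of Theorem 4.1. □
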